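# The ℓ₁ Distance to the Nearest Low-Rank Tensor: a (1±ε)-Estimate from a Polylogarithmic Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before a low-rank model is fitted to a large table, it is useful to know how well the best such model can do. For matrices and squared error, a sketch whose size does not depend on the table answers this question. For absolute error, the loss of robust PCA and of total variation, the known sketches either lose a large factor or grow with the side length $d$. We construct a linear sketch of size $\mathrm{poly}(q,k,1/\varepsilon,\log d)$ that determines, within a factor $1\pm\varepsilon$, the entrywise $\ell_1$ distance from an arbitrary tensor of order $q$ to the tensors of rank $k$. Rank may mean matrix, CP, tensor-train or tensor-ring rank. The sketch can be maintained in one pass under insertions and deletions. To our knowledge, such a bound was open even for matrices and rank one. We also show that no such estimate exists for nonnegative rank.

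## 1 Introduction

In 1936, Eckart and Young [9] showed that the least-squares distance from a matrix to rank $k$ can be read off its singular values. That distance can now be estimated in a stream without storing even one row [3, 17]. Squared error, however, is often the wrong loss. A few corrupted entries can dominate it, and two probability tables with disjoint supports can be close in it. The usual remedy is the sum of absolute errors, for which there is no spectral formula.

Can the $\ell_1$ distance to rank $k$ still be estimated with far less memory than it takes to write down a model? Such an estimate would tell an analyst which rank is worth fitting, or how far a contingency table is from having product form.

Two obstacles stand in the way. Oblivious embeddings into $\ell_1$ that shrink one side of a $d\times d$ matrix to $r$ rows have distortion $\Omega(\log d/\log r)$ [18], so one cannot simply embed the table and solve the smaller problem. Moreover, shrinking each of $q$ modes separately leaves a table that is exponentially large in $q$.

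This paper makes three contributions:

- We estimate the $\ell_1$ distance to rank $k$ within $1\pm\varepsilon$ in space polylogarithmic in $d$.
- We make the dependence on the order $q$ polynomial, with no assumption on the conditioning or even the existence of a best model.
- We prove that nonnegativity constraints raise the space to $\Omega(d)$.

Section 2 lists the requirements and states the results, and Section 3 compares earlier methods against them. Section 4 defines the estimator, Section 5 proves its guarantees, and Section 6 discusses its limitations. The sampling lemmas are proved in the appendix.

## 2 Desired Properties of a Residual Estimator

Let $A$ be a real tensor indexed by $[d]^q$, with $d,q\ge2$. For any array, $\|\cdot\|_1$ is the sum of the absolute values of its entries.

Fix $k_0=k_q=1$, integers $k_1,\dots,k_{q-1}\le k$, and linear subspaces $\mathcal G_i\subseteq\mathbb R^{k_{i-1}\times k_i}$. A *model* is a tensor
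$$X(a_1,\dots,a_q)=G_1(a_1)G_2(a_2)\cdots G_q(a_q),\qquad G_i(a)\in\mathcal G_i .$$
The *residual* of $A$ is $\mathrm{OPT}=\inf_X\|A-X\|_1$, taken over all models.

**Examples.** Unrestricted matrices give tensor-train rank at most $k$, which for $q=2$ is matrix rank. Diagonal matrices for $1<i<q$ give CP rank at most $k$. Matrices of the form $I_r\otimes H$, with $H$ of size $r\times r$, give tensor rings of rank $r$, with $k=r^2$.

**Desired property 1 (Absolute error).** The loss is $\|\cdot\|_1$.

**Desired property 2 (Nearest model).** The distance is to the best model. The distance to one prescribed model is only an upper bound.

**Desired property 3 (Relative accuracy).** The error is at most $\varepsilon\,\mathrm{OPT}$. An error of $\varepsilon\|A\|_1$ would be uninformative precisely when the fit is good.

**Desired property 4 (Polylogarithmic in $d$).** The estimator uses a linear sketch whose size is polynomial in $\log d$, $k$ and $1/\varepsilon$.

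**Desired property 5 (Polynomial in $q$).** The size is also polynomial in the order.

Throughout, *poly* denotes a quantity bounded by a fixed polynomial in $q,k,1/\varepsilon,\log d$.

**Theorem 1.** *For $\varepsilon\in(0,1)$ there are a random linear map with poly output coordinates and a decoder that, for every $A$, returns a number in $[(1-\varepsilon)\mathrm{OPT},(1+\varepsilon)\mathrm{OPT}]$ with probability at least $0.9$.*

*If $A$ is given by $m$ updates of $\pm1$ to its entries, the sketch can be maintained in one pass with space and update time polynomial in $q,k,1/\varepsilon,\log d,\log m$. For the examples above, decoding also takes polynomial space.*

**Exclusion of nonnegative models.** The subspaces $\mathcal G_i$ cannot be replaced by cones.

**Proposition 2.** *Approximating the $\ell_1$ distance from a $d\times4$ matrix to nonnegative rank at most three, within any finite factor, needs $\Omega(d)$ bits in one pass, even without deletions.*

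*Proof.* Put $r_1=(1,1,0,0)$, $r_2=(0,1,1,0)$, $r_3=(0,0,1,1)$ and $r_4=(1,0,0,1)=r_1-r_2+r_3$. Two players holding $x,y\in\{0,1\}^{d-3}$ stream the matrix with rows $r_1,r_2,r_3$ and $r_2+(x_j+y_j)r_4$. If $x$ and $y$ are disjoint, all rows lie in the cone of $r_1,r_2,r_3$, so the distance is zero.

Otherwise, $2r_1-r_2+2r_3$ is a row. In a nonnegative factorization with three terms, the right factors span the row space $\{v:v_1+v_3=v_2+v_4\}$. A factor used to represent $r_l$, $l\le3$, is supported within the support of $r_l$, and is therefore a multiple of it. So the factors are multiples of $r_1,r_2,r_3$, which cannot produce the coefficient $-1$. The matrices of nonnegative rank at most three form a closed set, so the distance is positive. The lower bound for set disjointness [15] applies. ∎

## 3 Assessment of the Desired Properties for Existing Methods

The table compares the closest results we know. A method is credited with Property 4 if its sketch can be made small when only the value of the residual is wanted.

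| Method | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Frobenius residual of a matrix [3, 17] | ✗ | ✓ | ✓ | ✓ | ✗ |
| Sketched $\ell_1$ approximation [25, 26] | ✓ | ✓ | ✗ | ✓ | ✗ |
| Approximation schemes for matrices [5, 19] | ✓ | ✓ | ✓ | ✗ | ✗ |
| $\ell_1$ sketch [13] with a net of bounded models | ✓ | ✓ | ✓ | ✗ | ✓ |
| Independence sketches [6, 18] | ✓ | ✗ | ✓ | ✓ | ✗ |
| Theorem 1 | ✓ | ✓ | ✓ | ✓ | ✓ |

Song, Woodruff and Zhong [25, 26] lose a factor polynomial in $k$ and $\log d$. The schemes of [5, 19] achieve $1+\varepsilon$, but keep information on every row or column. The line of work begun by Indyk and McGregor [14] measures the distance to one particular rank-one tensor, the product of the marginals. For that problem, Li, Woodruff and Yasuda [18] use space $2^{O(q^2)}(\varepsilon^{-1}q\log d)^{O(q)}$.

Several of our ingredients are known:

- The sampler is a form of precision sampling [2].
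- The scores come from well-conditioned bases [8], which were used in streams in [20, 24]. Their analysis follows the sensitivity method [10].
- Controlling differences of $\ell_1$ losses comes from [7, 21].
- Optimizing over the unknown sketch of a factor appears in [5, 22]. Preserving an optimum by sampling, with additive error, appears in [1].
- Sketching both sides of every cut is used for squared error in [16].

The new step is a chain of inequalities between neighbouring cuts. Each inequality can be checked on a small sketch, and together they certify that a model of the claimed cost exists.

## 4 The Chained Residual Estimator

### 4.1 Two random matrices

Let $I$ be a finite index set and $Q$ a large power of two. A *weight vector* has entries $w_a=\lfloor Q/u_a\rfloor$, where the $u_a$, $a\in I$, are pairwise independent and uniform on $[Q]$.

A *rough embedding* $C$ has independent rows $(\sigma_aw_a)_{a\in I}$. Each row has its own weight vector and, independently, four-wise independent uniform signs $\sigma_a$.

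A *trial matrix* $T$ stacks $N$ independent blocks, called trials. Each trial has $b$ rows, a weight vector and, independently, a pairwise independent uniform hash $h:I\to[b]$. Its column $a$ has a single nonzero entry, $w_a$, in row $h(a)$.

### 4.2 Compressing a list

We identify a list of vectors $(x_a)_{a\in I}$ with the matrix that has these rows. For any list, $(Ex)_t=\sum_aE_{ta}x_a$.

Given a list $y$ and a threshold $H$, weight the rows of $T$ as follows. If exactly one row of $Ty$ within a trial has $\ell_1$ norm $\mu\ge H$, that row gets weight $H/(N\mu)$. All other rows get weight zero. The reweighted matrix is the *sampler steered by $y$*. Its *scores* are $p_a=\|y_a\|_1$. The row weights lie in $[0,1]$ and are determined by $Ty$.

For a list $x$, choose a column basis of $Cx$, and in it a maximal square submatrix of largest absolute determinant. Let $\Gamma_0$ select those columns and multiply by the inverse of that submatrix. Let $\Gamma$ be $\Gamma_0$ divided by the number of entries of $Cx\Gamma_0$, or zero if $Cx=0$. The *compressor of $x$* is the sampler steered by $x\Gamma$. It is determined by $Cx$ and $Tx$.

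### 4.3 Definition of the estimator

Let $A^{(i)}$ be $A$ as a matrix with rows indexed by $[d]^i$ and columns by $J_i=[d]^{q-i}$. All random matrices below are independent.

1. Put $S_0=(1)$. For $1\le i<q$, let $S_i$ be a trial matrix on $[d]^i$ with $n$ rows. Put $B_i=S_iA^{(i)}$.
2. For $1\le i\le q$ and $a\in[d]$, let the *slice* $D_{i,a}$ consist of the columns of $B_{i-1}$ whose index starts with $a$. Let $E_i$ be the compressor of $(C_i'\operatorname{vec}D_{i,a})_{a\in[d]}$, where $C_i'$ is a rough embedding. Put $\tilde D_{i,t}=\sum_a(E_i)_{ta}D_{i,a}$.
3. For $1\le i<q$, let $F_i$ be the compressor of the list whose member $y\in J_i$ concatenates column $y$ of all the $\tilde D_{i,t}$ and of $B_i$.

For nonnegative row weights $\theta$, write $\|M\|_\theta=\sum_r\theta_r\|M_r\|_1$. Let $\gamma=c\varepsilon/q$, with $c$ a small absolute constant.

The unknowns of our program are $G_{i,t}\in\mathcal G_i$ for $1\le i\le q$, and
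$$\theta_i\in[0,1]^n,\qquad W_i\in\mathbb R^{n\times k_i},\qquad s_i\ge0\qquad(1\le i<q).$$
Put $\theta_0=W_0=1$. For each $1\le i<q$ we require, for **all** matrices $Y$,
$$\sum_t\|\tilde D_{i,t}F_i^\top-W_{i-1}G_{i,t}Y\|_{\theta_{i-1}}\le(1+\gamma)\|B_iF_i^\top-W_iY\|_{\theta_i}+s_i .\tag{1}$$
The estimator is
$$\mathrm{EST}=\inf\Big\{\sum_t\|\tilde D_{q,t}-W_{q-1}G_{q,t}\|_{\theta_{q-1}}+\sum_{i<q}s_i\ :\ (1)\text{ holds}\Big\}.\tag{2}$$

The pair $(\theta_i,W_i)$ is a proposed summary of the first $i$ factors of a model. We never check that it is a true summary. Constraint (1) checks only that, however the model is completed, moving from one summary to the next does not make it look much cheaper.

## 5 Properties of the Chained Residual Estimator

We use three lemmas, proved in the appendix. In all of them, $\delta>0$, $\eta=1/\mathrm{poly}$, $L$ and $n$ are poly, and index sets have size $2^{\mathrm{poly}}$. The data are fixed before the random matrices concerned are drawn.

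"With high probability" (w.h.p.) means that the failure probability can be made any prescribed $1/\mathrm{poly}$. This is achieved by taking $H,N,b,\log Q$ and the heights of the rough embeddings to be suitable polys, independent of the data. For a seminorm $\nu$ on vectors, $\nu(V)$ is its sum over the columns of $V$.

**Lemma 3 (One left factor).** *Let $E$ be a sampler with scores $\sum_ap_a\le1$. Let $D_a\in\mathbb R^{n\times J}$, $U_a\in\mathbb R^{n\times k}$, $V^*$, $\theta$ and a seminorm $\nu$ satisfy*
$$\|D_a-U_aV^*\|_\theta\le Lp_a\delta,\qquad\|U_av\|_\theta\le Lp_a\nu(v)\quad\text{for all }a,v.$$
*Then w.h.p., for all $V$,*
$$\Big|\sum_t\|(ED)_t-(EU)_tV\|_\theta-\sum_a\|D_a-U_aV\|_\theta\Big|\le\eta\big(\delta+\nu(V-V^*)\big).$$

**Lemma 4 (All subspaces).** *Let $D_a\in\mathbb R^{n\times J}$ satisfy $\sum_a\operatorname{dist}_1(D_a,\mathcal V)\le L\delta$ for some subspace $\mathcal V$ of dimension at most $k^2$. Let $E$ be built as in step 2, with scores $p$. Then w.h.p.:*

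*(a) We have $\sum_ap_a\le1$, and every seminorm $\varphi\le\|\cdot\|_1$ satisfies $\varphi(D_a)\le\kappa p_a(\delta+\sum_{a'}\varphi(D_{a'}))$, where $\kappa\ge1$ is poly. Neither $\kappa$ nor this event depends on the trial matrix of $E$.*

*(b) For all $\theta\in[0,1]^n$ and all subspaces $\mathcal S$ of dimension at most $k^2$, writing $\Phi=\sum_a\operatorname{dist}_\theta(D_a,\mathcal S)$,*
$$\Big|\sum_t\operatorname{dist}_\theta((ED)_t,\mathcal S)-\Phi\Big|\le\eta(\Phi+\delta).$$

**Lemma 5 (Inequalities).** *Let $x_y=(x_y',x_y'')$ be vectors of poly dimension, with compressor $F$. W.h.p. the following holds for all nonnegative weights $\alpha,\beta$, all $W',W''$ with at most $k$ columns, and all $s\ge0$. If one of the lists $x$ and $Fx$ satisfies*
$$\sum_y\|x_y'-W'v_y\|_\alpha\le\sum_y\|x_y''-W''v_y\|_\beta+s\quad\text{for all }(v_y),$$
*then the other satisfies it with the right side multiplied by $1+\eta$.*

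**Properties 1–3 (Relative accuracy for the nearest model).** Let $\eta=c'\gamma$, with $c'$ a small absolute constant. Fix $\delta>\mathrm{OPT}$ and a model $X$, with factors $G_i^*$, such that $\|A-X\|_1\le\delta$. Write $X^{(i)}=U_iV_i^*$, where $U_i$ collects the products of the first $i$ factors and $V_i^*$ those of the rest. In particular, $U_0=V_q^*=1$.

A trial increases the $\ell_1$ norm by a factor of at most $1+\ln Q$ in expectation. Hence w.h.p. $\|S_{i-1}(A-X)^{(i-1)}\|_1\le\mathrm{poly}\cdot\delta$. So Lemma 4 applies to $E_i$, with $\mathcal V=\{S_{i-1}U_{i-1}GV_i^*:G\in\mathcal G_i\}$.

For any values of the unknowns, define the costs before column compression:
$$f_i(V)=\sum_t\|\tilde D_{i,t}-W_{i-1}G_{i,t}V\|_{\theta_{i-1}},\qquad g_i(V)=\|B_i-W_iV\|_{\theta_i}.$$
For a factor $G=(G(a))_{a\in[d]}$, let $G\circ V$ be the matrix whose column $(a,y)$ is $G(a)V_y$. Then
$$g_{i-1}(G\circ V)=\sum_a\|D_{i,a}-W_{i-1}G(a)V\|_{\theta_{i-1}}.\tag{3}$$

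*The estimate is not too small.* Take any feasible point, with objective value $\lambda$. By (1) and Lemma 5,
$$f_i(V)\le(1+\eta)\big((1+\gamma)g_i(V)+s_i\big)\quad\text{for all }V\text{ and }i<q.\tag{4}$$

We build a model from right to left, starting with $V_q=1$. Given $V_i$, choose each $G_i(a)\in\mathcal G_i$ to minimize its term in (3), and put $V_{i-1}=G_i\circ V_i$. Lemma 4(b), with $\mathcal S=\{W_{i-1}GV_i:G\in\mathcal G_i\}$, gives
$$(1-\eta)\,g_{i-1}(V_{i-1})\le f_i(V_i)+\eta\delta.\tag{5}$$
Both lemmas hold for all parameters at once, so the feasible point may depend on the sketch.

The row $V_0$ is a model, and $g_0(V_0)$ is its true distance to $A$. Alternating (5) and (4) yields
$$\mathrm{OPT}\le g_0(V_0)\le(1+O(\gamma))^q(\lambda+q\eta\delta).$$
If $\mathrm{OPT}>0$, take $\delta=2\,\mathrm{OPT}$ to obtain $\mathrm{EST}\ge(1-\varepsilon/2)\mathrm{OPT}$. If $\mathrm{OPT}=0$, this is trivial.

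*The estimate is not too large.* We construct a feasible point in three steps. Put $c_i(V)=\|A^{(i)}-U_iV\|_1$.

*Step 1: the summaries.* For $1\le i<q$, let $\pi$ be a probability vector with $|(U_iv)_z|\le k\pi_z\|U_iv\|_1$ for all $z,v$, as in (A.2). Consider the sampler on $S_i$ steered by the scalars
$$\tfrac12\big(\pi_z+\|(A-X)^{(i)}_z\|_1/\delta\big).$$
Let $\theta_i$ be its row weights, and put $W_i=S_iU_i$. The decoder need not know these scalars, because it optimizes over $\theta_i$.

Apply Lemma 3 to the rows of $A^{(i)}$ and $U_i$, with $L=2k$ and $\nu(v)=\|U_iv\|_1$. Since $\|U_i(V-V_i^*)\|_1\le c_i(V)+\delta$, w.h.p.
$$|g_i(V)-c_i(V)|\le\eta(c_i(V)+2\delta)\quad\text{for all }V.\tag{6}$$
This also holds for $i=0$, where $g_0=c_0$.

*Step 2: adapting a factor to the scores.* Fix $1\le i\le q$. Abbreviate $W=W_{i-1}$, $\theta=\theta_{i-1}$, $D_a=D_{i,a}$, $G^*=G_i^*$ and $V^*=V_i^*$. Let $p$ be the scores of $E_i$. They are computed from $A$ and need not bound the sizes of the $G^*(a)$, so we modify $G^*$.

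Put $e(V)=g_{i-1}(G^*\circ V)$. Since $c_{i-1}(G^*\circ V)=c_i(V)$, inequality (6) gives
$$e(V)\le(1+\eta)c_i(V)+2\eta\delta,\qquad e(V^*)\le2\delta.\tag{7}$$
Define $\nu(v)=\sum_a\|WG^*(a)v\|_\theta$. By (3), $\nu(V-V^*)\le e(V)+2\delta$.

Let $|G|\in[0,\infty]$ be the least constant such that $\|WGv\|_\theta\le|G|\,\nu(v)$ for all $v$. An Auerbach basis $v_1,\dots,v_r$ of $\mathbb R^{k_i}/\ker\nu$ gives $|G^*(a)|\le\sum_j\|WG^*(a)v_j\|_\theta$. Hence $\sum_a|G^*(a)|\le k$. Put
$$\ell(D,G)=\|D-WGV^*\|_\theta+\delta|G|,\qquad\varphi(D)=\min_{G\in\mathcal G_i}\ell(D,G).$$
The minimum is effectively over the subspace on which $|G|$ is finite, so it is attained. The function $\varphi$ is a seminorm bounded by $\|\cdot\|_1$, and $\sum_a\ell(D_a,G^*(a))\le(k+2)\delta$. Lemma 4(a) therefore gives $\varphi(D_a)\le\kappa'p_a\delta$, with $\kappa'=(k+3)\kappa$.

Set $L=(k+2)\kappa'/\eta$, and call $a$ *bad* if $\ell(D_a,G^*(a))>Lp_a\delta$. The bad indices have total score at most $\eta/\kappa'$. Let $G^\circ(a)$ minimize $\ell(D_a,\cdot)$ for bad $a$, and let $G^\circ(a)=G^*(a)$ otherwise. Then $\ell(D_a,G^\circ(a))\le Lp_a\delta$ for all $a$.

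At any $V$, a bad slice now costs at most $\kappa'p_a(\delta+\nu(V-V^*))$. Thus
$$\sum_a\|D_a-WG^\circ(a)V\|_\theta\le e(V)+\eta\big(\delta+\nu(V-V^*)\big).$$

*Step 3: feasibility.* Nothing in Step 2 depends on the trial matrix of $E_i$. So Lemma 3 applies to $E_i$, with $U_a=WG^\circ(a)$. Put $G_{i,t}=\sum_a(E_i)_{ta}G^\circ(a)$, which lies in $\mathcal G_i$. Using (7), w.h.p., for all $V$,
$$f_i(V)\le e(V)+2\eta(e(V)+3\delta)\le(1+O(\eta))c_i(V)+O(\eta\delta).\tag{8}$$

For $i<q$, (6) turns this into $f_i(V)\le(1+O(\eta))g_i(V)+O(\eta\delta)$. Lemma 5 then gives (1) with $s_i=O(\eta\delta)$, provided $c'$ is small enough. For $i=q$, (8) gives $f_q(1)\le(1+O(\eta))\delta$. Hence
$$\mathrm{EST}\le(1+O(q\eta))\delta\le(1+\varepsilon/2)\delta .$$

Each direction uses $O(q)$ high-probability events, so each can be made to hold with probability at least $0.95$. The sketch does not depend on $\delta$, and the events $\{\mathrm{EST}\le(1+\varepsilon/2)\delta\}$ decrease as $\delta\downarrow\mathrm{OPT}$. Their intersection therefore has probability at least $0.95$. This covers the case in which the infimum is not attained.

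**Properties 4 and 5 (Size).** Choose the parameters first for the $S_i$, then for the $E_i$, and then for the $F_i$, using the same values for all $i$. The number of nested choices does not grow with $q$, so all sizes are poly.

A compressor only rescales the rows of a trial matrix drawn in advance. Consequently, the inputs that determine $E_i$ and $F_i$, and all arrays in (1) and (2), are rescalings of poly linear measurements of $A$ that are fixed in advance. The coefficients of these measurements are integers of poly bits, computable in poly time from poly random bits. This gives the streaming bounds.

For the examples of Section 2, the statement $\mathrm{EST}<\lambda$ is an $\exists\forall$ sentence over the reals of polynomial length, with auxiliary variables for absolute values. Such sentences are decidable in polynomial space [23]. The quantifier-elimination bounds of [23] also show that a nonzero value of EST has a logarithm of at most exponential magnitude. Binary search over the powers of $1+\gamma$, written by repeated squaring, thus finds EST within a factor $1+\gamma$ in polynomial space. The output is the exponent, or the value zero. This proves Theorem 1. ∎

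## 6 Discussion and Further Research

The $\ell_1$ error of the best low-rank model can be estimated from a sketch whose dependence on $d$ is exponentially smaller than that of the model itself. The model constructed in the proof is never stored, and the estimator returns only its cost.

Our polynomial has large degree, and we have not tried to reduce it. For squared error, the optimal size of a bilinear sketch is $\Theta(k^2/\varepsilon^4)$ [17]. The corresponding exponents for absolute error remain open.

Decoding takes exponential time. A fully polynomial decoder is not to be expected, since the $\ell_1$ problem is NP-hard already for matrices and rank one [11].

Finally, the argument uses the linear order of the factors. We do not know whether it extends, with polynomial size, to tensor networks on arbitrary binary trees.

## Appendix

### Notation and two facts

Below, $\zeta=1/\mathrm{poly}$ is a small accuracy parameter. From $\Pr(w_a\ge t)=\lfloor Q/\lceil t\rceil\rfloor/Q$ we get, for all $t>0$,
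$$\frac1t-\frac1{t^2}-\frac1Q\le\Pr(w_a\ge t)\le\frac1t,\qquad\mathbb Ew_a\le1+\ln Q.\tag{A.1}$$

Every finite-dimensional normed space has an *Auerbach basis*: a basis of unit vectors in which each coordinate of a vector is at most its norm in absolute value. For a subspace of $\ell_1$ of dimension at most $r$, averaging the absolute values of these basis vectors gives a probability vector $\pi$ with
$$|u_j|\le r\pi_j\|u\|_1\quad\text{for all }u\text{ in the subspace}.\tag{A.2}$$

### A.1 Uniform convergence

Call a class of functions on a finite set *tame* if it is a union of $2^{\mathrm{poly}}$ families $\{h_\omega\}$ of the following kind. The parameter $\omega$ consists of poly real numbers. For each point $a$ and real $t$, the condition $h_\omega(a)>t$ is a formula in $\omega$ with one block of poly quantified real variables and $2^{\mathrm{poly}}$ polynomial inequalities of poly degree. Subclasses of tame classes are also called tame.

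This allows sums of poly absolute values, by listing their sign patterns. It allows a supremum or an attained minimum over poly variables. A normalizing constant can be treated as one more parameter.

**Lemma 6.** *For a tame class bounded by poly, the averages over poly i.i.d. points are w.h.p. all within $\zeta$ of their means.*

*Proof.* We follow [12]. Quantifier elimination [23] replaces each condition by a Boolean combination of $2^{\mathrm{poly}}$ polynomial inequalities of degree $2^{\mathrm{poly}}$. By Warren's bound on sign patterns, $M$ pairs $(a,t)$ are labelled in at most $(2M)^{\mathrm{poly}}$ ways. So the pseudo-dimension is poly. For a bounded class, the sample size needed for uniform convergence is polynomial in the pseudo-dimension, the bound, the inverse accuracy and the logarithm of the inverse failure probability [4]. ∎

### A.2 Rough embeddings

**Lemma 7.** *A rough embedding satisfies $\mathbb E\|Cx\|_1\le\mathrm{poly}\cdot\|x\|_1$. For any $2^{\mathrm{poly}}$ fixed subspaces of poly dimension, w.h.p. $\|Cx\|_1\ge\|x\|_1$ on all of them.*

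*Proof.* The first claim follows from (A.1). For the second, let $\|x\|_1=1$ and $Q\ge16|I|$. The events $w_a|x_a|\ge4$ are pairwise independent, and their probabilities sum to a number in $[1/8,1/4]$. So one of them occurs with probability at least $3/32$. Given this, the Paley–Zygmund inequality yields $|\sum_a\sigma_aw_ax_a|\ge2$ with probability at least $3/16$. With $r$ rows, $\|Cx\|_\infty<2$ therefore has probability at most $e^{-r/60}$.

The unit sphere of a $j$-dimensional subspace has a $1/Q$-net of size at most $(1+2Q)^j$. Take a union bound over these nets, and extend to the spheres using $\|Cu\|_\infty\le Q\|u\|_1$. ∎

### A.3 Scores

**Lemma 8.** *Let the $x_a$ have poly dimension. W.h.p. over $C$, the scores of the compressor of $x$ satisfy $\sum_ap_a\le1$ and, for some $\kappa_0=\mathrm{poly}$ and every seminorm $\varphi$,*
$$\varphi(x_a)\le\kappa_0\,p_a\sum_{a'}\varphi(x_{a'}).$$

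*Proof.* Assume $x\ne0$. W.h.p. $\|u\|_1\le\|Cu\|_1\le\mathrm{poly}\cdot\|u\|_1$ on the column space of $x$. The lower bound is Lemma 7, and the upper bound is Markov's inequality applied to an Auerbach basis.

By Cramer's rule, the entries of $Cx\Gamma_0$ are at most one in absolute value. Hence $\sum_ap_a=\|x\Gamma\|_1\le1$.

The matrix $Cx\Gamma_0$ contains an identity submatrix, so $\|v\|_\infty\le\kappa_0\|x\Gamma v\|_1$ for all $v$, with $\kappa_0$ poly. By Hahn–Banach, $x\Gamma$ has a left inverse $K$ with entries bounded by $\kappa_0$. The columns of $x\Gamma$ span those of $x$, so $x=(x\Gamma)(Kx)$. Each row of $Kx$ has seminorm at most $\kappa_0\sum_{a'}\varphi(x_{a'})$, and the claim follows. ∎

### A.4 Samplers

**Lemma 9.** *Let $E$ be a sampler with scores $\sum_ap_a\le1$, and let $\mathcal H$ be a tame class with values in $[-1,1]$. W.h.p. $E=\Pi+Z$, where $\Pi$ is nonnegative with at most one nonzero entry per row, and*
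$$\sum_{t,a}|Z_{ta}|p_a\le\zeta,\qquad\Big|\sum_{t,a}\Pi_{ta}p_ah(a)-\sum_ap_ah(a)\Big|\le\zeta\quad\text{for all }h\in\mathcal H\cup\{1\}.$$

*Proof.* Let $y$ be the steering list, and take $Q\ge|I|H^2$. Within a trial, put $z_a=w_ap_a$. The trial is *quiet* if all $z_a<H-1$. It *selects $a$* if $z_a\ge H+1$ and all other $z_{a'}<H-1$. Otherwise it is *ambiguous*.

A trial fails to be quiet with probability at most $\sum_ap_a/(H-1)$. By (A.1) and pairwise independence, the probability $\pi_a$ of selecting $a$ satisfies
$$(1-O(1/H))\,p_a/H-1/Q\le\pi_a\le p_a/H .$$
Hence $\sum_a|H\pi_a-p_a|=O(1/H)$, and a trial is ambiguous with probability $O(1/H^2)$.

For each trial that selects some $a$, give $\Pi$ the entry $H/(Np_a)$ in column $a$ and in the row to which $a$ is hashed. All other entries of $\Pi$ are zero. Then $\sum_{t,a}\Pi_{ta}p_ah(a)$ is an average of $N$ i.i.d. terms, bounded by $H$, with mean $\sum_ap_ah(a)+O(1/H)$. Take $H$ large and then $N$ large. Lemma 6 gives the second inequality.

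W.h.p. $\sum_az_a\le\Lambda$ in every trial, with $\Lambda$ poly. Given such weights, the sum of $z_az_{a'}$ over distinct colliding pairs has mean at most $\Lambda^2/b$. For large $b$, w.h.p. this sum is at most one in every trial. If the terms of a bucket other than the largest sum to $\sigma$, that bucket contributes at least $\sigma^2$, counting ordered pairs. So $\sigma\le1$ in every bucket, and each row of $Ty$ has norm within one of the largest $z_a$ in its bucket.

On this event, the contribution of a trial to $N\sum_{t,a}|Z_{ta}|p_a$ is:

- zero, if the trial is quiet;
- at most $|Hz_a/\mu-H|+H/\mu\le2$, if it selects $a$;
- at most $H(\mu+2)/\mu\le H+2$, if it is ambiguous.

These bounds have mean $O(1/H)$ per trial. Markov's inequality gives the first inequality. ∎

We use the lemma in the following form. Let $\psi$ be positively homogeneous, with $|\psi(u)-\psi(u')|\le\varphi(u-u')$ for a seminorm $\varphi$. If $\varphi(x_a)\le\tau p_a$ for all $a$, then
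$$\Big|\sum_t\psi((Ex)_t)-\sum_{t,a}\Pi_{ta}\psi(x_a)\Big|\le\sum_t\varphi((Zx)_t)\le\zeta\tau.\tag{A.3}$$
This holds for all such $x,\psi,\varphi$ at once. Below, $0/0$ is read as zero.

### A.5 Proof of Lemma 3

Put $R_a=D_a-U_aV^*$ and $\Delta=V-V^*$. We have $\|R_a-U_a\Delta\|_\theta\le Lp_a(\delta+\nu(\Delta))$. By (A.3), replacing $E$ by $\Pi$ costs at most $\zeta L(\delta+\nu(\Delta))$. Next, split the loss by columns:
$$\|R_a-U_a\Delta\|_\theta=\|R_a\|_\theta+\sum_y\big(\|R_{a,y}-U_a\Delta_y\|_\theta-\|R_{a,y}\|_\theta\big).$$
The first term is at most $Lp_a\delta$. The term for $y$ is at most $Lp_a\nu(\Delta_y)$ in absolute value. Divided by these bounds, the terms form a tame class, indexed by $y$ and $\Delta_y\in\mathbb R^k$. Apply Lemma 9 to each term and add the errors. The total error is at most $2\zeta L(\delta+\nu(\Delta))$, so $\zeta=\eta/(2L)$ suffices. ∎

### A.6 Proof of Lemma 4

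Regard slices as vectors. Write $D_a=v_a+R_a$, with $v_a$ an $\ell_1$-nearest point of $\mathcal V$. By Lemma 7, w.h.p. $C'$ contracts no vector in any of the spaces $\mathcal V+\mathbb RD_a$, and $\sum_a\|C'R_a\|_1\le\mathrm{poly}\cdot\delta$.

**(a)** Given $\varphi\le\|\cdot\|_1$, define the seminorm
$$\varphi'(x)=\inf_{v\in\mathcal V}\big(\varphi(v)+\|x-C'v\|_1\big).$$
Non-contraction gives the first inequality below, and the choice $v=v_a$ gives the second:
$$\varphi(D_a)\le\varphi'(C'D_a)\le\varphi(D_a)+\|R_a\|_1+\|C'R_a\|_1 .$$
Lemma 8, applied to $\varphi'$, proves (a).

**(b)** Fix $\theta$ and $\mathcal S$. Put $\varphi=\operatorname{dist}_\theta(\cdot,\mathcal S)$ and $\tau=\kappa(1+L)(\Phi+\delta)$. Applying (a) to $\varphi$ and to $\operatorname{dist}_1(\cdot,\mathcal V)$ shows that $\varphi(D_a)$ and $\|R_a\|_1$ are both at most $\tau p_a$.

The subspace $\mathcal S$ has too many parameters for Lemma 9, so we first approximate $\varphi$ using few coordinates. Let $j$ range over the entries of a slice, and let $\theta_j$ be the weight of the row containing $j$. By (A.2), some probability vector $\pi$ satisfies $\theta_j|u_j|\le2k^2\pi_j\|u\|_\theta$ for all $u\in\mathcal S+\mathcal V$. For this fixed $\theta$ and $\mathcal S$, the functions
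$$j\mapsto\frac{\theta_j\,(|R_{a,j}+u_j|-|R_{a,j}|)}{\pi_j\|u\|_\theta},$$
indexed by $a$ and $u\in\mathcal S+\mathcal V$, form a tame class bounded by $2k^2$. Sampling from $\pi$ and applying Lemma 6 shows that there exist nonnegative entry weights $\theta'$, with poly nonzero entries, such that for all $a$ and $u$,
$$\Big|\big(\|R_a+u\|_{\theta'}-\|R_a\|_{\theta'}\big)-\big(\|R_a+u\|_\theta-\|R_a\|_\theta\big)\Big|\le\zeta\|u\|_\theta .$$

Take $u=v_a-s$ with $s\in\mathcal S$, and note that $\|u\|_\theta\le\|D_a-s\|_\theta+\|R_a\|_1$. Minimizing over $s$ shows that
$$\chi(a)=\|R_a\|_\theta-\|R_a\|_{\theta'}+\operatorname{dist}_{\theta'}(D_a,\mathcal S)$$
satisfies
$$|\chi(a)-\varphi(D_a)|\le\zeta\big(\varphi(D_a)+\|R_a\|_1\big)\le2\zeta\tau p_a .$$

There are $2^{\mathrm{poly}}$ choices for the support of $\theta'$. Given the support, $\chi$ is determined by poly real parameters: $\theta$, $\theta'$, and the restriction of a basis of $\mathcal S$ to that support. Hence, as $\theta$ and $\mathcal S$ vary, the functions $\chi(a)/(2\tau p_a)$ form a tame class with values in $[-1,1]$. This class does not depend on the trial matrix of $E$.

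Now apply Lemma 9. Replacing $E$ by $\Pi$ costs at most $\zeta\tau$, by (A.3). Replacing $\varphi(D_a)$ by $\chi(a)$ in both sums costs at most $6\zeta\tau$. Sampling $\chi$ costs at most $2\zeta\tau$. So $\zeta=\eta/(9\kappa(1+L))$ suffices. ∎

### A.7 Proof of Lemma 5

If $\|W'v\|_\alpha>\|W''v\|_\beta$ for some $v$, scaling $v$ shows that neither list satisfies the hypothesis. Otherwise, define
$$\psi(x)=\sup_v\big(\|x'-W'v\|_\alpha-\|x''-W''v\|_\beta\big),$$
$$\varphi(x)=\min_v\big(\|x'-W'v\|_\alpha+\|x''-W''v\|_\beta\big).$$
Then $\psi(0)=0$. The function $\psi$ is finite, positively homogeneous, and invariant under adding $(W'v,W''v)$. It follows that $|\psi(x)-\psi(\bar x)|\le\varphi(x-\bar x)$, and $\varphi$ is a seminorm.

Let $\Psi$ and $\Phi$ be the sums of $\psi$ and $\varphi$ over the list $x$. Let $\hat\Psi$ and $\hat\Phi$ be their sums over $Fx$. Lemma 8 gives
$$|\psi(x_y)|\le\varphi(x_y)\le\kappa_0\Phi p_y .$$
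After division by $\kappa_0\Phi p_y$, these functions of $y$ form a tame class as $\alpha,\beta,W',W''$ vary. By Lemma 9 and (A.3), both $|\hat\Psi-\Psi|$ and $|\hat\Phi-\Phi|$ are at most $2\zeta\kappa_0\Phi$. For small $\zeta$, this gives
$$|\hat\Psi-\Psi|\le\tfrac\eta8\min(\Phi,\hat\Phi).$$

The $v_y$ can be optimized separately, so a list satisfies the hypothesis exactly when its $\psi$-sum is at most $s$. Suppose one list does. For the other list and any $(v_y)$, let $f$ and $g$ be the left and right sums in the statement. The $\varphi$-sum of that list is at most $f+g$. Therefore
$$f-g\le s+\tfrac\eta8(f+g),$$
which implies $f\le(1+\eta)(g+s)$. ∎

## References

[1] N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.*, 2003.

[2] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

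[3] A. Andoni, H. L. Nguyen. Eigenvalues of a matrix in the streaming model. *SODA*, 2013.

[4] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[5] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, D. Woodruff. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.

[6] V. Braverman, R. Ostrovsky. Measuring independence of datasets. *STOC*, 2010.

[7] X. Chen, M. Dereziński. Query complexity of least absolute deviation regression via robust uniform convergence. *COLT*, 2021.

[8] A. Dasgupta, P. Drineas, B. Harb, R. Kumar, M. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. *SIAM J. Comput.*, 2009.

[9] C. Eckart, G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1936.

[10] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.

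[11] N. Gillis, S. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Math. Oper. Res.*, 2018.

[12] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[13] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.

[14] P. Indyk, A. McGregor. Declaring independence via the sketching of sketches. *SODA*, 2008.

[15] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.

[16] D. Kressner, B. Vandereycken, R. Voorhaar. Streaming tensor train approximation. *SIAM J. Sci. Comput.*, 2023.

[17] Y. Li, H. Lin, D. Woodruff. Optimal sketching for residual error estimation for matrix and vector norms. *ICLR*, 2024.

[18] Y. Li, D. Woodruff, T. Yasuda. Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing. *COLT*, 2021.

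[19] A. Mahankali, D. Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. *SODA*, 2021.

[20] A. Munteanu, S. Omlor. Turnstile $\ell_p$ leverage score sampling with applications. *ICML*, 2024.

[21] A. Parulekar, A. Parulekar, E. Price. L1 regression with Lewis weights subsampling. *APPROX/RANDOM*, 2021.

[22] I. Razenshteyn, Z. Song, D. Woodruff. Weighted low rank approximations with provable guarantees. *STOC*, 2016.

[23] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I–III. *J. Symbolic Comput.*, 1992.

[24] C. Sohler, D. Woodruff. Subspace embeddings for the $L_1$-norm with applications. *STOC*, 2011.

[25] Z. Song, D. Woodruff, P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. *STOC*, 2017.

[26] Z. Song, D. Woodruff, P. Zhong. Relative error tensor low rank approximation. *SODA*, 2019.
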